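# SHORT PROOFS OF SUFFICIENT SECOND-ORDER CONDITIONS FOR BANG-BANG CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main results of Casas, Wachsmuth, and Wachsmuth on bang-bang control of semilinear elliptic equations in dimension at most three. The first yields quadratic growth in $L^1(\Omega)$ at a stationary control, given a measure condition on the adjoint state and a bound for the negative curvature on an extended critical cone. It follows from one Lipschitz estimate. The second transfers such bounds between extended critical cones and a cone of measures on the zero set of the adjoint state, which is assumed to be Lebesgue null. We prove it by comparing two support functions, without weak-star limits or approximation of general measures. The passage from functions to measures uses that the control bounds differ almost everywhere, and we show that it can fail otherwise.

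**Key words.** bang-bang control, second-order conditions, quadratic growth, critical cone, support function

**AMS subject classifications.** 49K20, 49K30, 35J61

## 1. Introduction

This note is concerned with the control problem

$$
\text{(P)}\qquad \text{Minimize } J(u):=\int_\Omega L(x,y_u(x))\,\mathrm dx\quad\text{over } \mathcal U_{\rm ad}:=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\},
$$

in which the state $y_u$ solves

$$
Ay+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The hypotheses on the data are listed in section 2. Let $\bar u$ be a stationary control whose adjoint state $\bar\varphi$ satisfies, for some $K>0$,

$$
|\{x\in\Omega:|\bar\varphi(x)|\le s\}|\le Ks\qquad\forall s>0. \tag{1.2}
$$

Then $\bar u$ is bang-bang and the usual critical cone is $\{0\}$. Casas [2] proposed to work instead with cones $C^\tau_{\bar u}$ of tangent directions that vanish where $|\bar\varphi|>\tau$.

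Casas, Wachsmuth, and Wachsmuth [3] showed that (1.2) gives $J'(\bar u)(u-\bar u)\ge\kappa\|u-\bar u\|_{L^1(\Omega)}^2$ on $\mathcal U_{\rm ad}$ for some $\kappa>0$. Their first main result [3, Theorem 2.8] states that $J$ grows quadratically in $L^1(\Omega)$ near $\bar u$ if

$$
J''(\bar u)v^2\ge-\kappa'\|v\|_{L^1(\Omega)}^2\qquad\forall v\in C^\tau_{\bar u} \tag{1.3}
$$

for some $\tau>0$ and $\kappa'<\kappa$. Their second one [3, Theorem 2.14] states that, up to an arbitrarily small change of a positive constant, (1.3) for some $\tau>0$ is equivalent to

$$
J''(\bar u)\mu^2\ge-\kappa''\|\mu\|_{\mathcal M(\Omega)}^2\qquad\forall\mu\in\mathcal T_{\bar u}. \tag{1.4}
$$

Here $\mathcal T_{\bar u}$ is a cone of measures on $\{\bar\varphi=0\}$.

The same authors later reached the range $\kappa'<2\kappa$ for constant bounds [4, Theorem 2.4]. They split the control, apply Young's inequality, and use the continuity of $J''$ with respect to the control. Christof and G. Wachsmuth [5] obtained no-gap conditions from a directional curvature functional, with sufficiency proved by contradiction and weak-star compactness; see also [12]. For the equivalence of (1.3) and (1.4), the only proof we know is that of [3]. It identifies $\mathcal T_{\bar u}$ with two weak-star limits of the cones $C^\tau_{\bar u}$, by means of Tietze's theorem, partitions of unity, and a diagonal argument.

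We prove both results from the well-posedness of the state and adjoint equations and the classical Hölder estimate for linear equations.

For the growth condition (Theorem 2.4) we keep the truncation of [2, 3, 4] and shorten everything around it. The truncation error is at most a small multiple of $J'(\bar u)(u-\bar u)$, so it is absorbed before any lower bound for that term is used. Only derivatives at $\bar u$ occur.

The larger simplification concerns the equivalence (Theorem 2.7). The form $J''(\bar u)$ depends on a direction only through its linearized state. It therefore suffices to compare two convex sets of linearized states in $L^2(\Omega)$. Their support functions are suprema of a Hölder continuous function over two nearby subsets of $\Omega$, and this gives the theorem together with a rate.

Two statements of [3] need a qualification. The implication from (1.3) to (1.4) is proved here for $\alpha<\beta$ a.e., and it is false if only $\alpha\le\beta$ is assumed. Also, the growth constant in [3, Corollary 2.15] is not valid for arbitrary negative constants in (1.4). Counterexamples are given in Remark 2.9. Section 3 extends the growth theorem to the abstract setting of [3].

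## 2. The elliptic control problem

### 2.1. Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\mu\|$ for the total variation of a measure. The bounds $\alpha,\beta\in L^\infty(\Omega)$ satisfy $\alpha\le\beta$ and $m:=\|\beta-\alpha\|_\infty>0$. The functions $a,L:\Omega\times\mathbb R\to\mathbb R$ are Carathéodory and of class $C^2$ in $y$. With $\bar p\ge1$ and $\bar p>n/2$, the hypotheses of [3] are as follows.

**(A1)** We have $a(\cdot,0)\in L^{\bar p}(\Omega)$ and $a_y\ge0$. On each set $\Omega\times[-M,M]$, the derivatives $a_y$ and $a_{yy}$ are bounded, and $a_{yy}$ is uniformly continuous in $y$, uniformly in $x$.

**(A2)** We have $L(\cdot,0)\in L^1(\Omega)$. On each set $\Omega\times[-M,M]$, the function $|L_y|$ is dominated by an element of $L^{\bar p}(\Omega)$, and $L_{yy}$ is bounded and uniformly continuous in $y$, uniformly in $x$.

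**(A3)** The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$.

These are assumed throughout this section. For $u\in\mathcal U_{\rm ad}$, equation (1.1) then has a unique solution in $Y:=H_0^1(\Omega)\cap C(\bar\Omega)$, and these solutions are uniformly bounded [11, Chapter 4]. We fix $\bar u\in\mathcal U_{\rm ad}$ and set $\bar y:=y_{\bar u}$ and $\bar c:=a_y(\cdot,\bar y)$. The adjoint state $\bar\varphi\in Y$ is the solution of

$$
A^*\bar\varphi+\bar c\,\bar\varphi=L_y(\cdot,\bar y). \tag{2.1}
$$

The only regularity result we need is the De Giorgi–Stampacchia estimate; see [10] and [6, Theorems 8.16 and 8.29].

**Theorem 2.1.** *For every $c_0>0$ there are $C>0$ and $\gamma\in(0,1)$ with the following property. If $c$ is measurable, $0\le c\le c_0$, and $f\in L^2(\Omega)$, then the solution $p\in H_0^1(\Omega)$ of $Ap+cp=f$, or of $A^*p+cp=f$, vanishes on $\Gamma$ and satisfies*

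$$
\|p\|_{C^{0,\gamma}(\bar\Omega)}\le C\|f\|_2. \tag{2.2}
$$

Suppose that $w\in H_0^1(\Omega)$ solves $Aw+cw=g\in L^2(\Omega)$. Testing with the solution of $A^*p+cp=w$ gives $\|w\|_2^2=(p,g)\le C\|w\|_2\|g\|_1$, so

$$
\|w\|_2\le C\|g\|_1. \tag{2.3}
$$

Let $p_f\in H_0^1(\Omega)$ solve $A^*p_f+\bar c\,p_f=f$. For a finite signed Borel measure $\mu$ on $\Omega$, the linearized state $z_\mu\in L^2(\Omega)$ is defined by transposition:

$$
(f,z_\mu)=\int_\Omega p_f\,\mathrm d\mu\qquad\forall f\in L^2(\Omega). \tag{2.4}
$$

By (2.2), $\|z_\mu\|_2\le C\|\mu\|$. For $v\in L^2(\Omega)$, the function $z_v$ is the weak solution of $Az+\bar cz=v$ in $H_0^1(\Omega)$. The derivatives of $J$ at $\bar u$ are given by the usual expressions

$$
J'(\bar u)v=\int_\Omega\bar\varphi v\,\mathrm dx,\qquad J''(\bar u)(\mu_1,\mu_2)=\int_\Omega h\,z_{\mu_1}z_{\mu_2}\,\mathrm dx,
$$

where $h:=L_{yy}(\cdot,\bar y)-\bar\varphi\,a_{yy}(\cdot,\bar y)\in L^\infty(\Omega)$. Hence there is $\Lambda>0$ with

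$$
|J''(\bar u)(\mu_1,\mu_2)|\le\Lambda\|\mu_1\|\,\|\mu_2\|. \tag{2.5}
$$

We do not use differentiability of $J$ near $\bar u$. It is replaced by the next lemma, whose proof follows the familiar device of expanding the Hamiltonian along the exact state difference; compare [1].

**Lemma 2.2.** *Let $u\in\mathcal U_{\rm ad}$, $v:=u-\bar u$, and $t:=\|v\|_1$. Then, uniformly in $u$ as $t\to0$,*

$$
J(u)-J(\bar u)=J'(\bar u)v+\tfrac12J''(\bar u)v^2+o(t^2). \tag{2.6}
$$

*Proof.* The difference $w:=y_u-\bar y$ solves $Aw+cw=v$, where $c:=\int_0^1a_y(\cdot,\bar y+sw)\,\mathrm ds$ is nonnegative and bounded independently of $u$. So (2.3) and (2.2) give

$$
\|w\|_2\le Ct,\qquad\|w\|_\infty\le C\|v\|_2\le C\sqrt{mt}.
$$

Put $r:=a(\cdot,y_u)-a(\cdot,\bar y)-\bar cw$. Then $|r|\le Cw^2$ and $Aw+\bar cw=v-r$, whence $\|w-z_v\|_2\le C\|r\|_1\le Ct^2$. Testing the last equation with $\bar\varphi$ and using (2.1), we get $\int_\Omega L_y(\cdot,\bar y)w\,\mathrm dx=\int_\Omega\bar\varphi(v-r)\,\mathrm dx$. Therefore

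$$
\begin{aligned}
J(u)-J(\bar u)-J'(\bar u)v&=\int_\Omega\big[L(\cdot,y_u)-L(\cdot,\bar y)-L_y(\cdot,\bar y)w-\bar\varphi r\big]\,\mathrm dx\\
&=\int_\Omega\int_0^1(1-s)\big[L_{yy}(\cdot,\bar y+sw)-\bar\varphi\,a_{yy}(\cdot,\bar y+sw)\big]\,\mathrm ds\;w^2\,\mathrm dx .
\end{aligned}
$$

Since $\|w\|_\infty\to0$, the last bracket tends to $h$ uniformly. The integral thus equals $\frac12\int_\Omega hw^2\,\mathrm dx+o(t^2)=\frac12\int_\Omega hz_v^2\,\mathrm dx+o(t^2)$. $\square$

### 2.2. Quadratic growth in $L^1(\Omega)$

We call $\bar u$ *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal U_{\rm ad}$. This means that

$$
\bar u=\alpha\ \text{ a.e. on }\{\bar\varphi>0\},\qquad\bar u=\beta\ \text{ a.e. on }\{\bar\varphi<0\}. \tag{2.7}
$$

For $\tau>0$, the extended critical cone is

$$
C^\tau_{\bar u}:=\{v\in L^2(\Omega):\ v\ge0\text{ where }\bar u=\alpha,\ \ v\le0\text{ where }\bar u=\beta,\ \ v=0\text{ where }|\bar\varphi|>\tau\}.
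$$

By (2.7), $\bar\varphi v\ge0$ a.e. whenever $v\in C^\tau_{\bar u}$ or $v\in\mathcal U_{\rm ad}-\bar u$. The last hypothesis of [3] is the following.

**(A4)** The control $\bar u$ is stationary and (1.2) holds.

**Proposition 2.3.** *Under* (A1)–(A4), *the inequality*

$$
J'(\bar u)(u-\bar u)\ge\kappa\|u-\bar u\|_1^2\qquad\forall u\in\mathcal U_{\rm ad} \tag{2.8}
$$

*holds with $\kappa=(2mK)^{-1}$.*

*Proof.* Let $v:=u-\bar u$ and $t:=\|v\|_1$. The layer-cake formula [9, Theorem 1.13], the bound $|v|\le m$, and (1.2) give

$$
\int_\Omega|\bar\varphi||v|\,\mathrm dx=\int_0^\infty\int_{\{|\bar\varphi|>s\}}|v|\,\mathrm dx\,\mathrm ds\ge\int_0^\infty(t-mKs)^+\,\mathrm ds=\frac{t^2}{2mK}.\qquad\square
$$

**Theorem 2.4.** *Assume* (A1)–(A4), *and let $\kappa>0$ be any constant for which* (2.8) *holds. Suppose that* (1.3) *is satisfied for some $\tau>0$ and $\kappa'\in\mathbb R$. Then for every $\nu<\kappa-\kappa'/2$ there is $\varepsilon>0$ such that*

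$$
J(\bar u)+\nu\|u-\bar u\|_1^2\le J(u)\qquad\forall u\in\mathcal U_{\rm ad}\text{ with }\|u-\bar u\|_1\le\varepsilon. \tag{2.9}
$$

*Proof.* Let $v:=u-\bar u$, $t:=\|v\|_1$, and $\ell:=J'(\bar u)v=\int_\Omega|\bar\varphi||v|\,\mathrm dx$. The truncation $v_\tau:=v\chi_{\{|\bar\varphi|\le\tau\}}$ lies in $C^\tau_{\bar u}$, and $\|v-v_\tau\|_1\le\ell/\tau$.

The function $F(g):=J''(\bar u)g^2+\kappa'\|g\|_1^2$ is nonnegative at $v_\tau$ by (1.3). By (2.5), it has Lipschitz constant $2(\Lambda+|\kappa'|)t$ on the $L^1$-ball of radius $t$. Hence $F(v)\ge-2(\Lambda+|\kappa'|)\,t\ell/\tau$. Inserting this in (2.6) and then using $\ell\ge\kappa t^2$, we obtain, as $t\to0$,

$$
J(u)-J(\bar u)\ge\Big(1-\frac{\Lambda+|\kappa'|}{\tau}\,t\Big)\ell-\frac{\kappa'}2t^2+o(t^2)\ge\Big(\kappa-\frac{\kappa'}2+o(1)\Big)t^2.\qquad\square
$$

*Remark* 2.5. If $\kappa'<\kappa$, then $\nu=(\kappa-\kappa')/8$ is admissible, which is [3, Theorem 2.8]. A positive $\nu$ is available whenever $\kappa'<2\kappa$. That range, and the bound on $\nu$, were found in [4, Theorem 2.4 and its proof] for constant bounds and $\kappa'\ge0$. The value of $\kappa$ in Proposition 2.3 is twice the one used in [3, 4].

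### 2.3. The condition on measures

Set $Z:=\{x\in\Omega:\bar\varphi(x)=0\}$. Let $Z^+$ and $Z^-$ consist of those points of $Z$ that have a neighborhood on which $\bar\varphi\ge0$ and $\bar\varphi\le0$, respectively. The cone in (1.4) is

$$
\mathcal T_{\bar u}:=\{\mu\in\mathcal M(Z):\ \mu^+(Z^-)=\mu^-(Z^+)=0\},
$$

where $\mu=\mu^+-\mu^-$ is the Jordan decomposition. It is convex, since it consists of the measures on $Z$ that are nonnegative on $Z^+$ and nonpositive on $Z^-$. A measure $\mu$ belongs to it exactly when $\mu^\pm$ is concentrated on

$$
P^\pm:=Z\setminus Z^\mp=Z\cap\overline{\{\pm\bar\varphi>0\}}.
$$

Taking the supremum over both signs, with $\sup\emptyset=0$, we define

$$
d(\tau):=\sup\{\operatorname{dist}(x,P^\pm\cup\Gamma):\ x\in\Omega,\ 0<\pm\bar\varphi(x)\le\tau\}.
$$

If $0<\pm\bar\varphi(x_k)\to0$, then every accumulation point of $(x_k)$ lies in $P^\pm\cup\Gamma$. Since $\bar\Omega$ is compact, $d(\tau)\to0$ as $\tau\searrow0$.

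We compare the sets

$$
D_\tau:=\{z_v:v\in C^\tau_{\bar u},\ \|v\|_1\le1\}\quad(\tau>0),\qquad D_0:=\{z_\mu:\mu\in\mathcal T_{\bar u},\ \|\mu\|\le1\}.
$$

They are convex, contain $0$, and lie in one ball of $L^2(\Omega)$. For $\tau\ge0$, let $\sigma_\tau(f):=\sup_{z\in D_\tau}(f,z)$ be the support function of $D_\tau$. Then

$$
\operatorname{dist}(z,D_\tau)\le\sup_{\|f\|_2\le1}\big[(f,z)-\sigma_\tau(f)\big]\qquad\forall z\in L^2(\Omega). \tag{2.10}
$$

Indeed, take $f=0$ if $z\in\overline{D_\tau}$. Otherwise take the unit vector pointing to $z$ from its projection onto $\overline{D_\tau}$. This is the classical link between support functions and the Hausdorff distance [7].

**Lemma 2.6.** *Assume* (A1)–(A3), *and let $\bar u$ be stationary with $|Z|=0$. For every $\tau>0$ the following hold, with $C$ and $\gamma$ from* (2.2):

(1) $\operatorname{dist}(z,D_0)\le C\,d(\tau)^\gamma$ *for all $z\in D_\tau$.*

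(2) *If $\alpha<\beta$ a.e., then $D_0\subset\overline{D_\tau}$.*

*Proof.* Fix $f$ with $\|f\|_2\le1$ and write $p:=p_f$. By (2.4),

$$
\sigma_0(f)=\max\Big\{0,\ \sup_{P^+}p,\ \sup_{P^-}(-p)\Big\}. \tag{2.11}
$$

Here "$\le$" holds because $\mu^\pm$ is concentrated on $P^\pm$. For "$\ge$", take $\mu=0$ and $\mu=\pm\delta_x$ with $x\in P^\pm$.

(1) Since $p=0$ on $\Gamma$, (2.11) gives $\pm p\le\sigma_0(f)$ on $P^\pm\cup\Gamma$. By (2.2),

$$
\pm p\le\sigma_0(f)+C\,d(\tau)^\gamma\qquad\text{on }\{0<\pm\bar\varphi\le\tau\}.
$$

Every $v\in C^\tau_{\bar u}$ vanishes a.e. outside these two sets and satisfies $\pm v\ge0$ on them. Hence $(f,z_v)=\int_\Omega pv\,\mathrm dx\le\sigma_0(f)+C\,d(\tau)^\gamma$ if $\|v\|_1\le1$. Now apply (2.10) to $D_0$.

(2) Let $x\in P^\pm$ and $\rho>0$. The set $E:=B_\rho(x)\cap\{0<\pm\bar\varphi<\tau\}$ is open and nonempty. By (2.7) and $\alpha<\beta$, the function $\pm\chi_E/|E|$ belongs to $C^\tau_{\bar u}$. Thus

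$$
\sigma_\tau(f)\ge\pm\frac1{|E|}\int_Ep\,\mathrm dx\ \longrightarrow\ \pm p(x)\qquad\text{as }\rho\searrow0.
$$

Together with $\sigma_\tau(f)\ge0$ and (2.11), this shows $\sigma_\tau(f)\ge\sigma_0(f)$. Now apply (2.10) to $D_\tau$. $\square$

For $\tau\ge0$, put

$$
\lambda_\tau:=-\inf_{z\in D_\tau}\int_\Omega hz^2\,\mathrm dx\ \ge0 .
$$

By homogeneity, $\lambda_\tau$ with $\tau>0$ is the least nonnegative constant for which (1.3) holds. Likewise, $\lambda_0$ is the least nonnegative constant for which (1.4) holds.

**Theorem 2.7.** *Assume* (A1)–(A3), *and let $\bar u$ be stationary with $|Z|=0$.*

(1) *There is $C'>0$ such that $\lambda_\tau\le\lambda_0+C'd(\tau)^\gamma$ for all $\tau>0$. In particular, if* (1.4) *holds with $\kappa''\ge0$ and if $\kappa'>\kappa''$, then* (1.3) *holds for all small $\tau>0$.*

(2) *If $\alpha<\beta$ a.e., then $\lambda_0\le\lambda_\tau$ for all $\tau>0$. In particular,* (1.3) *with $\kappa'\ge0$ then implies* (1.4) *with $\kappa''=\kappa'$.*

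*Proof.* The map $z\mapsto\int_\Omega hz^2\,\mathrm dx$ is Lipschitz continuous on a ball containing all the sets $D_\tau$. So the two assertions follow from the two parts of Lemma 2.6. $\square$

This is [3, Theorem 2.14], with a rate added and with the hypothesis needed in part (2) made explicit. The sufficiency of (1.4) uses only part (1), so it requires no additional hypothesis on the bounds.

**Corollary 2.8.** *Assume* (A1)–(A4), *let $\kappa>0$ satisfy* (2.8), *and suppose that* (1.4) *holds with $\kappa''\ge0$. Then for every $\nu<\kappa-\kappa''/2$ there is $\varepsilon>0$ such that* (2.9) *holds.*

*Proof.* By (1.2), $|Z|=0$. Choose $\kappa'>\kappa''$ with $\nu<\kappa-\kappa'/2$, and apply Theorem 2.7(1) and Theorem 2.4. $\square$

If $\kappa''<\kappa$, every $\nu\le(\kappa-\kappa'')/8$ is admissible. This gives [3, Corollary 2.15] for nonnegative constants. A negative $\kappa''$ can always be replaced by $0$.

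*Remark* 2.9. Neither of the two restrictions can simply be dropped. Take $\Omega=(0,1)$, $Ay=-y''$, $a=0$, and $\alpha=\bar u=0$. Both examples below satisfy (A1)–(A4).

(a) Let $L(x,y)=4\pi^2\sin(2\pi x)\,y-y^2/2$ and $\beta=\chi_{(1/8,3/8)}$. Then $\bar\varphi=\sin(2\pi x)$ and $h=-1$. We have $\bar\varphi>1/2$ on $(1/8,3/8)$ and $\alpha=\beta$ elsewhere, so $C^{1/2}_{\bar u}=\{0\}$. Hence (1.3) holds with $\tau=1/2$ for every $\kappa'$. On the other hand, $\delta_{1/2}\in\mathcal T_{\bar u}$ has the linearized state $\frac12\min\{x,1-x\}$, so $J''(\bar u)\delta_{1/2}^2=-1/48$. Thus (1.4) fails for $\kappa''<1/48$.

(b) Let $L(x,y)=\pi^2\sin(\pi x)\,y$ and $\beta=1$. Then $\bar\varphi=\sin(\pi x)$ and $Z=\emptyset$, so (1.4) holds for every real $\kappa''$. However, $J(\chi_{(0,t)})-J(\bar u)\le\pi t^2/2$. Hence (2.9) forces $\nu\le\pi/2$, and no growth constant that tends to infinity as $\kappa''\to-\infty$ is possible.

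## 3. An abstract version

The proof of Theorem 2.4 also covers the abstract growth theorem [3, Theorem 3.3]. Let $(X,\mathcal B,\eta)$ be a finite measure space, and let $\alpha\le\beta$ be distinct elements of $L^\infty(X)$. Define $\mathcal U_{\rm ad}$, $m$, and $C^\tau_{\bar u}$ as before, with $X$ in place of $\Omega$. For $J:\mathcal U_{\rm ad}\to\mathbb R$ and $\bar u\in\mathcal U_{\rm ad}$ we assume the following.

**(H)** The expansion (2.6) holds, where $J'(\bar u)v=\int_X\bar\varphi v\,\mathrm d\eta$ with $\bar\varphi\in L^1(X)$, and where $J''(\bar u)$ is a bounded symmetric bilinear form on $L^q(X)$ for some $q\in[1,3/2)$. Moreover, $\bar u$ is stationary and (1.2) holds for the measure $\eta$.

By Taylor's formula, (H) follows from the hypotheses (H1)–(H5) of [3].

**Theorem 3.1.** *Under* (H), *inequality* (2.8) *holds with $\kappa=(2mK)^{-1}$. If $\kappa>0$ satisfies* (2.8) *and* (1.3) *holds for some $\tau>0$ and $\kappa'\in\mathbb R$, then for every $\nu<\kappa-\kappa'/2$ there is $\varepsilon>0$ such that* (2.9) *holds.*

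*Proof.* The proof of Proposition 2.3 is unchanged. Define $v$, $v_\tau$, $t$, $\ell$, and $F$ as in the proof of Theorem 2.4, with $t>0$. Using $\|g\|_q\le\|g\|_\infty^{1-1/q}\|g\|_1^{1/q}$ and then $\ell\ge\kappa t^2$, we find

$$
|J''(\bar u)(v-v_\tau,v+v_\tau)|\le C_1(t\ell)^{1/q}\le C_2\,t^{3/q-2}\,\ell,
$$

with $C_1$ and $C_2$ independent of $u$. Hence $F(v)\ge-\big(C_2t^{3/q-2}+2|\kappa'|t/\tau\big)\ell$. The factor in parentheses tends to zero with $t$ because $q<3/2$. So (2.6) gives

$$
J(u)-J(\bar u)\ge(1-o(1))\,\ell-\frac{\kappa'}2t^2+o(t^2)\ge\Big(\kappa-\frac{\kappa'}2+o(1)\Big)t^2.\qquad\square
$$

## 4. Conclusions and outlook

Under the hypotheses above, quadratic growth follows by absorbing a truncation error into the first-order term. The relation between the two second-order conditions follows from formula (2.11) and the Hölder continuity of adjoint states.

The second argument uses that $J''(\bar u)$ factors through linearized states in a Hilbert space. We have not treated the more general weak-star continuous forms of [3, Theorem 3.5], nor necessary conditions, for which we refer to [5, 12]. The same sets $D_\tau$ underlie coercivity with respect to the linearized state, studied in [2] and recently in [8], and Lemma 2.6 may be of use there.
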